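\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{Non-convex polygons containing $n$ congruent disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a simple $k$-gon, convex or not, which contains $n$ non-overlapping unit disks has area at least $\sqrt{12}\,n+(2-\sqrt3)(\lceil\sqrt{12n-3}\,\rceil-k/2)$. For every $n$ the bound is attained at $k=2\lceil\sqrt{12n-3}\,\rceil$, and for all $k$ from $8$ up to this value it differs from the true minimum by less than $2$. Hence $2\lceil\sqrt{12n-3}\,\rceil$ is exactly the least number of sides of a simple polygon in which $n$ congruent disks can reach the density $\pi/\sqrt{12}$ of the hexagonal packing.
\end{abstract}
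\maketitle

\section{Introduction}
The classical area bounds for finite packings of congruent disks are of two kinds.
\begin{itemize}
\item \textit{Convex containers}: L. Fejes T\'oth \cite{FT} showed that the density is at most $\pi/\sqrt{12}$ in a convex polygon with at most six sides. Groemer \cite{Gr} and Wegner \cite{We} found sharp boundary terms for general convex containers; see also \cite{BR}.
\item \textit{Polygons spanned by the centres}: Oler's inequality \cite{Ol} allows a non-convex polygon, but its vertices must be centres of disks and the bound involves its perimeter.
\end{itemize}
We consider a container about which only the number of sides is known.

\begin{problem}\label{pr}
Find the infimum $A(n,k)$ of the areas of simple $k$-gons containing $n$ non-overlapping disks of radius one.
\end{problem}

Throughout the paper
\[
B(n)=\bigl\lceil\sqrt{12n-3}\,\bigr\rceil,\qquad \lambda=1-\tfrac{\sqrt3}{2}=0.13397\ldots
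\]
The convex version of Problem \ref{pr} was posed by Erdenebaatar and Ninjbat \cite{EN}, who deduced the following from Wegner's inequality.

\begin{theorem}[\cite{EN}]\label{convex}
A convex $k$-gon containing $n$ non-overlapping unit disks has area at least $\sqrt{12}\,(n-1)+2\lambda(B(n)-3)+k\tan\frac{\pi}{k}$. For $k=6$ this is attained whenever Wegner's inequality is attained for $n$, in particular for all $n\le120$.
\end{theorem}

Thus, for convex polygons, all the sides after the sixth lower the bound by less than $\sqrt{12}-\pi<0.33$ in total. We determine how far it falls without convexity, for $k$ up to $2B(n)$. In Theorem \ref{main} we prove that, for all $n\ge1$ and $k\ge3$,
\[
A(n,k)\ge\sqrt{12}\,n+\lambda\,(2B(n)-k).
\]
This inequality is
\begin{itemize}
\item the same as that of Theorem \ref{convex} for $k=6$,
\item within $2$ of the truth for every $n$ and $8\le k\le 2B(n)$, and
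\item an equality for every $n$ and $k=2B(n)$.
\end{itemize}
The last two statements are proved in Theorem \ref{sharp}. So, up to a bounded total error, each new side saves the area $\lambda$ until Wegner's boundary term, which has order $\sqrt n$, is used up. In particular, Fejes T\'oth's density bound holds for $n$ disks in every simple polygon with at most $2B(n)$ sides, and for every $n$ it fails with one more side. Note that $2B(1)=6$.

The proof rests on two intermediate results. Proposition \ref{weights} is a weighted form of Harborth's bound \cite{Ha} on the number of touching pairs. Proposition \ref{key} compares area, sides and weights disk by disk. It uses Voronoi cells truncated by a circle, an idea of Fejes T\'oth \cite{FT}. The new difficulties are that one side may serve many disks, and that thin spikes of the exterior may enter between the disks. We close with some open problems.

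\section{Preliminaries}
A \emph{polygon} is a closed region bounded by a simple closed polygonal line. We write $\|Y\|$ for area, $xy$ for a segment, $|xy|$ for its length, and $D(x,t)$ for the closed disk with centre $x$ and radius $t$. A vertex is \emph{convex} or \emph{reflex} according as its interior angle is less or greater than $\pi$.

Let a polygon $P$ contain $n$ non-overlapping unit disks. A \emph{chord} is a segment with its ends on $\partial P$ and its other points in the interior of $P$. It cuts $P$ into two polygons. A chord is \emph{separating} if it meets no disk and both polygons contain a disk.

The configuration is \emph{generic} if the disks are disjoint from each other and from $\partial P$, no three points among the vertices and centres are collinear, and no vertex is equidistant from two centres or at distance $\sqrt{7/5}$ from a centre.

Two centres $x,y$ form an \emph{edge} if $|xy|<2\sqrt2$. Its \emph{weight} is
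\[
w=2-\frac6\pi\arcsin\frac{|xy|}{4}\in\bigl(\tfrac12,1\bigr].
\]
Our constructions start from the following result.

\begin{theorem}[\cite{Ha,HH}]\label{spiral}
The first $n$ disks of the hexagonal packing, taken along a spiral, have $3n-B(n)$ touching pairs. Their hexagonal Voronoi cells form a polygon with $2B(n)$ sides.
\end{theorem}

For the rest of this section the configuration is generic. A centre $x$ \emph{sees} a point $q$ if $xq\subset P$. Let $W_x$ be the set of points seen by $x$ and by no strictly closer centre. These sets overlap only in sets of area zero, so $\|P\|\ge\sum_x\|W_x\|$. Fix three radii by
\[
t_0^2=\frac43,\qquad t_1^2=\frac{6-\sqrt3}{\pi}=1.35853\ldots,\qquad t_2^2=\frac75 .
\]
The letter $t$ always denotes one of them. Let $V_x$ be the ordinary Voronoi cell of $x$ in the plane, and let $C_x\subset W_x$ be the part of $V_x\cap D(x,t_2)$ seen by $x$.

Let $\ell$ be a side of $P$, or the bisector of $x$ and another centre. The \emph{trace} of $x$ on $\ell$ is the union of the non-degenerate segments in $C_x\cap\ell$. The foot of the perpendicular from $x$ divides the trace into two \emph{slopes}, which may be empty. A slope is said to \emph{run} in the direction away from the foot. Its \emph{width} is the total angle it subtends at $x$. In polar coordinates $(\rho,\theta)$ about $x$, the \emph{loss} of a slope $\sigma$ is
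\[
L_t(\sigma)=\frac12\int_\sigma (t^2-\rho^2)_+\,d\theta .
\]
Thus $\|C_x\cap D(x,t)\|=\pi t^2-\sum L_t(\sigma)$, where the sum is over the slopes of $x$.

The \emph{height} of a centre over a side $s$ is its signed distance from the line of $s$, positive on the inner side. With respect to $s$, a centre is \emph{tall} if its height is at least $1$, and \emph{low} if its height is in $(0,1)$. It \emph{touches} $s$ if its trace on $s$ is non-empty, and then its height is positive.

Put $a(\rho)=\arccos(1/\rho)$, $g(\rho)=3-4/\rho^2$, and
\[
\kappa(t)=\int_1^t\rho\,a(\rho)\,d\rho=\frac{t^2a(t)-\sqrt{t^2-1}}{2},\qquad
\psi_t(\rho)=\frac12\int_{0}^{a(\rho)}(\sec^2\theta-t^2)_+\,d\theta .
\]
If $|xp|=\rho$ and $p\tau$ is tangent to $D(x,1)$ at $\tau$, then $\psi_t(\rho)$ is the area of the part of the triangle $xp\tau$ outside $D(x,t)$. We have $\kappa(t_1)=0.067088\ldots$, so
\[
0<\eta:=\kappa(t_1)-\lambda/2<0.000102 .
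\]
A union of slopes of $x$ is \emph{tame} if, for every $\rho\ge1$, its part in $D(x,\rho)$ has width at most $a(\rho)$.

\begin{lemma}\label{est}
The following estimates hold.
\begin{itemize}
\item[(a)] Every slope is tame. A tame set has $L_t\le\kappa(t)$. If its width is at most $\pi/6$, then $L_{t_1}\le\lambda/2$.
\item[(b)] For a subset of one half of the bisector of an edge of weight $w$, both bounds in {\rm(a)} may be multiplied by $2w-1$.
\item[(c)] A slope of a low centre of height at most $h<1$ has
\[
L_{t_1}\le S(h):=\min\bigl\{0.0671,\ 0.01371\,h/\sqrt{1-h^2}\bigr\}.
\]
\item[(d)] $3\psi_{t_1}(\rho)\ge\chi(g(\rho))$, where $\chi(g)=0.098\,(g-0.056)_+^2$.
\item[(e)] Let $x$ be tall and let $z\ne x$ have positive height over $s$. If a point $p$ on the line of $s$ has $|xp|=|zp|=\rho<\sqrt2$, then the height of $z$ is at most $g(\rho)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
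Along a line at distance $h$ from the centre,
\begin{equation}\label{speed}
d\theta=\frac{h\,d\rho}{\rho\sqrt{\rho^2-h^2}} .
\end{equation}
This increases with $h$, and equals $da(\rho)$ for $h=1$.

(a) For $h\ge1$ the part of a slope in $D(x,\rho)$ is empty or has width at most $\arccos(h/\rho)$. For $h<1$ use \eqref{speed}, since the slope avoids the unit disk. If $m(\rho)$ is the width of the part in $D(x,\rho)$, then $L_t=\int_1^t\rho\,m(\rho)\,d\rho$. Both bounds follow, because
\[
\int_1^{t_1}\rho\min\{a(\rho),\tfrac\pi6\}\,d\rho=\frac12\Bigl(\frac{\pi t_1^2}{6}-\frac1{\sqrt3}\Bigr)=\frac\lambda2 .
\]

(b) Write half the length of the edge as $h=2\sin(\gamma/2)$, with $\pi/3\le\gamma<\pi/2$. Then $1-w=3\gamma/\pi-1\le1-2\cos\gamma=h^2-1$. Since $t^2\le3/2$, this gives $t^2-h^2\sec^2\theta\le(2w-1)(t^2-\sec^2\theta)$. Now compare with a line at distance $1$.

(c) Use \eqref{speed}, the inequality $\sqrt{\rho^2-h^2}\ge\rho\sqrt{1-h^2}$, and
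\[
\int_1^{t_1}\frac{t_1^2-\rho^2}{2\rho^2}\,d\rho=\frac{(t_1-1)^2}2<0.01371 .
\]

(d) We have $g(t_1)<0.056$, so we may assume $\rho>t_1$. Substitute $v=3-4\cos^2\theta$ and use $\cos^3\theta\sin\theta\le3\sqrt3/16$ to get
\[
3\psi_{t_1}(\rho)=\int_{g(t_1)}^{g(\rho)}\frac{3t_1^2\,(v-g(t_1))}{64\cos^3\theta\sin\theta}\,dv\ge\frac{t_1^2}{8\sqrt3}\bigl(g(\rho)-g(t_1)\bigr)^2 .
\]
The last coefficient exceeds $0.098$.

(e) Put $a=a(\rho)<\pi/4$. Both angles between $px$ and the line are at most $\pi/2+a$, and $\angle xpz\ge\pi-2a$. So $pz$ makes an angle at most $3a-\pi/2$ with the line. Finally, $\rho\sin(3a-\pi/2)=g(\rho)$.
\end{proof}

\section{The main results}
We begin with the two intermediate results.

\begin{proposition}\label{weights}
In any packing of $n$ unit disks, the total weight of the edges is at most $3n-B(n)$.
\end{proposition}

\begin{proof}
We first show that two edges with a common end, of lengths $2d_1,2d_2$ and weights $w_1,w_2$, enclose an angle of at least $\frac\pi6(w_1+w_2)$. This angle is at least the angle $\phi$ opposite to the side $1$ in the triangle with sides $d_1,d_2,1$. The angle $\beta$ opposite to $d_2$ satisfies $\cos\beta=(d_1^2+1-d_2^2)/(2d_1)\le d_1/2$. Hence
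\[
\frac{\partial\phi}{\partial d_1}=-\frac{\cot\beta}{d_1}\ge-\frac1{\sqrt{4-d_1^2}} .
\]
So $\phi+\arcsin(d_1/2)+\arcsin(d_2/2)$ is non-decreasing in $d_1$, and likewise in $d_2$. It equals $2\pi/3$ at $d_1=d_2=1$, which gives the assertion.

No two edges cross, since a convex quadrilateral with sides at least $2$ has a diagonal at least $2\sqrt2$. We use induction on $n$, the cases $n\le2$ being clear.

If the graph is not $2$-connected, it is the union of two smaller graphs with one common vertex and $n_1+n_2=n+1$ vertices. By concavity of the square root, $B(n_1)+B(n_2)\ge B(n)+3$, and the bound follows.

Otherwise the outer face is bounded by a cycle, say of length $b$, and there are at most $3n-3-b$ edges. This suffices if $b\ge B(n)-3$. So let $b<\sqrt{12n-3}-3$. Then $b<n$ and $12(n-b)-3>(\sqrt{12n-3}-6)^2$, whence $B(n-b)\ge B(n)-6$.

The edges divide the interior angles of the cycle into angles of sum $(b-2)\pi$. Every edge with an end on the cycle bounds at least two of these. So such edges have total weight at most $3b-6$. Deleting the vertices of the cycle, we see that the total weight is at most $3b-6+3(n-b)-B(n-b)\le3n-B(n)$.
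\end{proof}

\noindent{\em Remarks}: The induction is Harborth's \cite{Ha}. Radin \cite{Ra} and Del Nin and De Luca \cite{DD} proved this bound for weights which fall linearly to zero within at most about $1.15$ diameters. We need the weight to stay above $\frac12$ up to $\sqrt2$ diameters.

\begin{proposition}\label{key}
If a generic configuration of $n$ unit disks in a $k$-gon $P$ has no separating chord, then
\[
\|P\|+\lambda k+2\lambda\sum_{\text{edges}}w\ \ge\ (6-\sqrt3)\,n .
\]
\end{proposition}

\begin{proof}
Regard $\lambda k+2\lambda\sum w$ as money. Each side has a \emph{coin} worth $\lambda/2$ at each of its ends, and each edge has the amount $2\lambda w$. We shall give each centre $x$ an amount $M_x$, possibly negative, without overspending and so that
\begin{equation}\label{goal}
\|W_x\|+M_x\ge6-\sqrt3 .
\end{equation}

\medskip\noindent\emph{Step 1: corners.} A side which passes from one disk to another leaves unused area between them. To measure it, let $\sigma$ be a non-empty slope of $x$ on a side $s$, and let $e$ be its point nearest to $x$. Suppose that the ray from $e$ in the direction of $\sigma$ contains
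\begin{itemize}
\item a point $e'\in s\cap C_y$ which is strictly closer to the centre $y$ than to $x$, and
\item a point $p\ne e$ to which neither $y$ nor any tall centre is strictly closer than $x$.
\end{itemize}
Then $p$ lies strictly between $e$ and $e'$. Let $p\tau$ be tangent to $D(x,1)$ at $\tau$, with $\tau$ and $e$ on opposite sides of the line $xp$. We call the convex quadrilateral $K=xep\tau$ a \emph{corner of size $|xp|$} of $\sigma$. We claim that $K\subset W_x$.

Since $x,e,\tau\in V_x$, a centre $z$ can be strictly closer than $x$ to a point of $K$ only if $|zp|<|xp|$. In particular this does not happen for $y$, so $K$ misses $ye'$. For such a centre $z$, let $Z$ be the convex set of points strictly closer to $z$ than to both $x$ and $y$. It contains $p$ but neither $e$ nor $e'$. So it meets the line of $s$ only between $e$ and $e'$.

The disk $D(z,1)\subset Z$ misses $s$, hence it misses the whole line. As $z$ is not tall, its height is less than $-1$. If $q\in K$ and $|zq|<|xq|$, then $zq\subset Z$, so $zq$ reaches $s$ from outside $P$. Thus $z$ does not see $q$. It also follows that $K$ meets no disk other than $D(x,1)$.

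It remains to show $K\subset P$. Follow a segment from an interior point of $ep$ to $x$, or from $p$ to a point of $x\tau$. If it met $\partial P$ again before reaching $D(x,1)$, its initial part would be a chord missing all the disks and the segments $xe$ and $ye'$. This chord would separate $e$ from $e'$, and so $x$ from $y$. Hence all these segments lie in $P$, and the claim follows.

The \emph{gain} $G_t(\sigma)$ is the area of the part of $K$ outside $D(x,\max\{t,|xe|\})$. Each slope will be given at most one corner, and its gain is zero if it has none.

The regions counted for two different slopes of $x$ do not overlap. Indeed, let $q$ be interior to both, and let $\tilde K=x\tilde e\tilde p\tilde\tau$ be the second corner. The line through $q$ perpendicular to $xq$ has $x,e,\tau$ strictly on one side, so it has $p$ on the other. Therefore it leaves $K$ at an interior point of $ep$, and likewise it leaves $\tilde K$ at an interior point of $\tilde e\tilde p$. If these two points of $\partial P$ are on the same side of $q$, they coincide, and so do the slopes. Otherwise they bound a chord in $K\cup\tilde K\subset W_x$. This chord misses all the disks, $xe$ and $ye'$, so it is separating, a contradiction.

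Let the corner have size $\rho$. If $|xe|\le t$, the triangle $xp\tau$ gives $G_t\ge\psi_t(\rho)$. If moreover $x$ is tall, then by \eqref{speed} the triangle $xep$ gives at least as much, and $G_t\ge2\psi_t(\rho)$. If $|xe|>t$, then $L_t=0$ and $G_t\ge G_{t_2}$.

If $C_x$ and $C_y$ both meet $s$, the bisector of $x,y$ crosses $s$. We call the distance of the crossing point from $x$ the \emph{depth} of $x,y$. By Lemma \ref{est}(e), no point of $s$ at distance less than $\sqrt2$ from a tall centre is at the same distance from another tall centre. This gives the following.
\begin{itemize}
\item[$(*)$] If $x$ is tall and a point $e'$ as above exists, then $\sigma$ has a corner of any size $\rho>|xe|$ which exceeds neither $\sqrt2$ nor the depth of $x,y$.
\end{itemize}

\medskip\noindent\emph{Step 2: balances.} Money will be paid to slopes. The \emph{balance} $b_t$ of a set of slopes is its money plus its gain minus its loss. By Step 1, for each $t$,
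\[
\|W_x\|+M_x\ge\pi t^2+b_t(\text{all slopes of }x).
\]
Call a group of slopes of one centre
\begin{itemize}
\item \emph{of type I} if $b_t\ge\lambda/2-\kappa(t)$ for all three $t$, and in addition $b_{t_1}\ge0$ when its width is at most $\pi/6$;
\item \emph{of type II} if $b_t\ge2\psi_t(\sqrt2)-\kappa(t)=1-\pi t^2/4+\kappa(t)$ for all three $t$;
\item \emph{of type III} if $b_{t_1}\ge0.0012$.
\end{itemize}
With $\epsilon=1-2\pi/9-\sqrt3/6=0.0131\ldots$, the relevant values are
\[
\begin{array}{c|ccc}
 & t_0&t_1&t_2\\ \hline
\pi t^2&6-\sqrt3-6\epsilon&6-\sqrt3&4.3982\ldots\\
\text{type I}&\epsilon/2&-\eta&-0.0115\ldots\\
\text{type II}&\epsilon&\eta&-0.0210\ldots
\end{array}
\]
We claim that \eqref{goal} holds if the slopes of $x$ are divided into such groups. Empty slopes without money are ignored.

Suppose there is a group of type III, and take $t=t_1$. At most $11$ groups have width more than $\pi/6$, and $11\eta<0.0012$, so \eqref{goal} holds. Otherwise let there be $i$ groups of type I and $j$ of type II. If $i+2j\ge12$, take $t=t_0$. If $i+2j\le11$, take $t=t_2$ and note that $4.398-11\cdot0.0116>4.27>6-\sqrt3$.

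\medskip\noindent\emph{Step 3: the first distribution.} An edge pays $\lambda w/2$ to each of the four slopes on its bisector. Each is then of type I, by Lemma \ref{est}(b) and the inequality $2\kappa(t)>\lambda/2$. Bisectors of other pairs carry only empty slopes.

By Lemma \ref{est}(a), a tame set with a coin is of type I. A slope of a tall centre with a corner of size $\sqrt2$ is of type II. For $|xe|>t$ this follows from $2\psi_{t_2}(\sqrt2)>0.05>\epsilon$.

The centres touching a side $s$ are ordered along $s$ by their Voronoi cells. Let $y$ be a low one. Its foot lies in $D(y,1)$, hence beyond an end $u$ of $s$, and $u\in V_y$ by convexity. So $y$ is the last centre in the direction of $u$. It has just one non-empty slope on $s$, which runs away from $u$.

Call $s$ \emph{idle} if no tall centre touches it. An idle side has at most two non-empty slopes, and each gets a coin.

Let $s$ not be idle. Between consecutive tall centres touching $s$, each non-empty slope running from one towards the other gets a corner of size $\sqrt2$, by $(*)$. For an end $u$ of $s$, let $x$ be the last tall centre touching $s$ in the direction of $u$. Its slope running towards $u$, which may be empty, is the \emph{outer slope at $u$}.
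\begin{itemize}
\item[(i)] If no low centre follows $x$, the outer slope gets the coin at $u$.
\item[(ii)] If a low centre $y$ follows $x$ at depth at least $\sqrt2$, the slope of $y$ gets the coin. The outer slope, if non-empty, gets a corner of size $\sqrt2$.
\item[(iii)] If a low centre $y$ follows $x$ at depth $\rho<\sqrt2$, the outer slope gets the coin. We call the slope of $y$ a \emph{tail}, and the two slopes a \emph{pair}.
\end{itemize}
Put $\rho_1=\sqrt{20/13}$, so that $g(\rho_1)=0.4$. A pair is \emph{thin} if $\rho<\rho_1$, and \emph{fat} otherwise. All slopes except the tails are now of type I or II.

\medskip\noindent\emph{Step 4: numerical bounds.} From now on, balance means $b_{t_1}$.

Consider the slope of a low centre $y$ which has a coin. If its height is at most $0.95$, its balance is at least $\lambda/2-S(0.95)>0.022$.

Suppose instead that $y$ and the next centre touching $s$ both have height more than $0.95$. A point of $s$ equidistant from two centres of such heights is at distance at least $\sqrt{1+0.95^2}$ from them. So the slope has a corner of size $\sqrt{1.9}$. By Lemma \ref{est}(d), its balance is at least $\min\{\lambda/2,\ \psi_{t_1}(\sqrt{1.9})-\eta\}>0.022$. Consequently:
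\begin{itemize}
\item[(A)] The slopes on an idle side, with both its coins, have balance at least $0.021$. The same bound holds for the slope of $y$ in case (ii).
\end{itemize}

Next consider a pair with centres $x,y$, depth $\rho$ and crossing point $p$, and put $g=g(\rho)$. By Lemma \ref{est}(e), $y$ has height at most $g$. The segment from any trace point of $x$ to $p$ stays at distance less than $\sqrt2$ from $x$. So no tall centre is strictly closer to $p$ than $x$ and $y$.

Hence, if $\rho>t_1$, each of the two slopes can be given a corner of size $\rho$ whenever its loss is positive. The outer slope then has balance at least $\frac23\chi(g)-\eta$; when its loss is zero, use $\frac23\chi(1)<\lambda/2$. The tail has balance at least $\min\{0,\frac13\chi(g)-S(g)\}$. For $\rho\le t_1$ these bounds hold without corners, since $\chi(g)=0$. So the pair has balance at least
\[
\min\{\tfrac23\chi(g),\ \chi(g)-S(g)\}-\eta .
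\]
We estimate $\chi-S$ on four intervals.
\begin{itemize}
\item On $[0,0.4]$ we have $S\le0.015g$, and minimising a quadratic gives $\chi-S>-0.00142$.
\item On $[0.4,0.8]$ we have $\chi'>0.067>S'$, so $\chi-S\ge\chi(0.4)-S(0.4)>0.0056$.
\item On $[0.8,0.95]$ we have $\chi>0.054$ and $S<0.042$.
\item On $[0.95,1)$ we have $\chi>0.078$ and $S<0.068$.
\end{itemize}
Also $\frac23\chi(0.4)>0.0077$. Therefore:
\begin{itemize}
\item[(B)] A thin pair has balance at least $-0.0016$. A fat pair has balance at least $0.0054$.
\end{itemize}

\medskip\noindent\emph{Step 5: paying for the tails.} A \emph{pool} is a set of slopes whose balance is at least $0.0012$ times the number of centres involved. By moving money inside a pool, we turn it into groups of type III, one for each centre. The sets in (A) and the fat pairs are pools. It remains to deal with the thin pairs.

Take a thin pair at the end $u$ of $s$, with tall centre $x$ and low centre $y$. Let $s'$ be the other side at $u$. If $s'$ is idle, add the pair to the pool of $s'$. This pool receives at most two pairs, so it remains a pool.

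Assume that $s'$ is not idle. We show that $u\in C_y$. If not, let $q$ be the point of $s\cap C_y$ nearest to $u$. The points between $q$ and $u$ lie in $V_y\cap D(y,t_2)$, so they are hidden from $y$. Thus $yq$ passes through a vertex $v$, whose two sides lie on the same side of the line $yq$ as $u$. The chord $vq\subset V_y$ meets no disk, and it cuts off from $y$ a polygon whose boundary contains $s'$. This polygon contains no centre, because the chord is not separating. So a segment in $P$ from a centre $z$ to an interior point of $s'$ must cross $vq$. If the segment lies in $V_z$, then $z=y$ and its direction is that of $yq$. Hence no centre touches $s'$, a contradiction.

So $u\in C_y$, and by genericity $u$ is interior to $V_y\cap D(y,t_2)$. Let $x'$ be the last tall centre touching $s'$ in the direction of $u$. There are three cases.

\smallskip
(a) \emph{$x'=y$.} The outer slope of $s'$ at $u$ has a coin and lies in $D(y,|yu|)$. The tail lies at distance at least $|yu|$ from $y$, and by \eqref{speed} its part in $D(y,\rho)$ has width at most $(a(\rho)-a(|yu|))_+$. So the union of these two slopes is tame, and it forms a group of type I. The slope of $x$ keeps its coin and is also of type I.

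\smallskip
(b) \emph{$x'\ne y$, and $y$ has positive height over $s'$.} Then $y$ touches $s'$ near $u$, so it is a low centre following $x'$. If this end of $s'$ falls under (ii), add our pair to the pool given by (A). If it carries a fat pair, join the two pairs. They involve at most three centres, and $0.0054-0.0016>3\cdot0.0012$, so they form a pool. The case of a thin pair is treated below.

\smallskip
(c) \emph{$y$ has negative height over $s'$.} Then $s'$ leaves $u$ inside the acute angle between $s$ and the extension of $yu$ beyond $u$. So the distance from $y$ increases along $s'$, and the height of $y$ over $s'$ is at most $0.4$ in absolute value. The outer slope of $s'$ at $u$ has a coin.

Suppose that the depth of $x',y$ on $s'$ is at least $\rho_1$. Then this slope either has no loss, or has a corner of size $\rho_1$ by $(*)$ with $e'=u$. Its balance is at least $0.0077-\eta$, so it forms a pool together with our pair.

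\smallskip
In the cases left over from (b) and (c), the following holds on both $s$ and $s'$. The point nearest to $y$ is $u$, the height of $y$ is at most $0.4$ in absolute value, and the depth is less than $\rho_1$. The distance from $u$ to the crossing point on $s$ is then at most $\xi=\sqrt{\rho_1^2-0.16}-\sqrt{0.84}<0.258$. Since $x$ is tall,
\[
|xu|^2\le\rho_1^2+2\xi\sqrt{\rho_1^2-1}+\xi^2<1+(0.734+0.258)^2<2 .
\]
In the same way $|x'u|<\sqrt2$.

Let $\Gamma$ be the chord which starts at $u$ and passes through $y$. Its part $uy$ is interior to $V_y$. Its remaining part is at distance at least $2$ from $x$ and $x'$, by convexity of the distance along a line. So $\Gamma$ misses $C_x$ and $C_{x'}$.

The boundary path from a point of $C_x\cap s$ through $u$ to a point of $C_{x'}\cap s'$ stays within $\sqrt2$ of $\{x,x'\}$. It therefore meets $\Gamma$ only at $u$, and $\Gamma$ separates $C_x$ from $C_{x'}$. Thus $x\ne x'$, the centres $x,x'$ form an edge, and their traces on its bisector are disjoint.

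A subset of the bisector has the same loss for $x$ as for $x'$. By Lemma \ref{est}(b), the four slopes of this edge have total balance at least
\[
2\lambda w-2(2w-1)\kappa(t_1)\ge\lambda-2\eta>0.13 .
\]
Join our pair to these slopes. No vertex other than $u$ leads to the same edge, since its boundary path would also have to meet $\Gamma$, and could do so only at $u$. So the edge receives at most two pairs, and we obtain a pool.

The slopes of $s'$ used in (a), (b) and (c) belong to the end $u$ of $s'$ and are not part of a thin pair. They are claimed only by the pair on $s$ at $u$. Hence our groups and pools are disjoint, and they contain every tail. Now \eqref{goal} holds for all centres by Step 2, and summing over the centres completes the proof.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{main}
If a simple $k$-gon $P$ contains $n\ge1$ non-overlapping unit disks, then
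\[
\|P\|\ge\sqrt{12}\,n+\lambda\,(2B(n)-k).
\]
\end{theorem}

\begin{proof}
We use induction on $n$. Dilate $P$ and the set of centres by a factor slightly larger than $1$, and then perturb them. By continuity, we may thus assume that the configuration is generic.

If there is no separating chord, as is the case for $n=1$, the result follows from Propositions \ref{weights} and \ref{key}, because $6-\sqrt3=\sqrt{12}+6\lambda$.

Let $n\ge3$ and let there be a separating chord. The two parts have at most $k+4$ vertices in total, and contain $n_1+n_2=n$ disks. So it suffices to show $B(n_1)+B(n_2)\ge B(n)+2$. For $n=3$ this reads $3+5\ge6+2$. For $n\ge4$ it follows from
\[
\sqrt{12n_1-3}+\sqrt{12n_2-3}\ge3+\sqrt{12n-15}\ge2+\sqrt{12n-3}.
\]

The case $n=2$ needs a separate argument. We must show $\|P\|\ge4\sqrt3+\lambda(10-k)$. A convex polygon with exterior angles $\theta_i$ which contains a unit disk has area at least $\sum\tan(\theta_i/2)$. To see this, move its sides inwards until they touch the disk, as in \cite{EN}. If $m$ angles in $(0,\pi)$ have sum $j\pi/3$, where $j\in\{6,9\}$, then
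\begin{equation}\label{jensen}
\sum\tan\frac{\theta_i}2\ge m\tan\frac{j\pi}{6m}\ge\frac j{\sqrt3}+\lambda(j-m).
\end{equation}
Indeed, the middle term is convex in $m$, and the second inequality is an equality at $m=j$ and holds at $m=j\pm1$.

Let $m(Q)$ be the number of convex vertices of a polygon $Q$. Suppose that $Q$ contains $D(x,1)$ in its interior and has a reflex vertex $v$. If the extension beyond $v$ of one of the two sides at $v$ misses the disk, cut $Q$ along the corresponding chord. Otherwise cut along the two chords from $v$ perpendicular to $xv$. In either case the disk is not cut and the number of reflex vertices drops.

Each chord adds one piece and at most three convex vertices, and every piece has at least three convex vertices. So any one piece has at most $m(Q)$ convex vertices, and any two have at most $m(Q)+3$ together. Repeating the operation and using \eqref{jensen}, we get
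\begin{equation}\label{one}
\|Q\|\ge2\sqrt3+\lambda(6-m(Q)).
\end{equation}

Take a line in general position between the two disks. One of its chords, say $c$, separates them. The two parts satisfy $m(P_1)+m(P_2)=m(P)+4$. If $P$ has at least two reflex vertices, \eqref{one} gives the result.

At each end of $c$ the two exterior angles have sum $\pi$, so they contribute at least $2$ to $\sum\tan(\theta_i/2)$. If $P$ is convex, \eqref{jensen} therefore gives $\|P\|\ge4+2\sqrt3+\lambda(6-k)$, which is the result.

Finally, let $P$ have exactly one reflex vertex, lying in $P_2$. One cutting operation reduces $P_2$ to a convex polygon $Q$ containing its disk, with $m(P_1)+m(Q)\le k+3$. By general position, the ends of $c$ are not on the cutting line. If one of them lies in $Q$, then \eqref{jensen} with $j=9$ gives $\|P\|\ge2+3\sqrt3+\lambda(8-k)$, which is the result.

Otherwise $Q$ misses $c$, since $c$ crosses the cutting line at most once. Then the cuts bounding $Q$ are chords of $P$. They leave the two disks in two pieces with at most $m(P)+3=k+2$ convex vertices in total, and \eqref{one} applies again.
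\end{proof}

The next result shows how little room is left in Theorem \ref{main} for $k\le 2B(n)$.

\begin{theorem}\label{sharp}
Let $n\ge1$.
\begin{itemize}
\item[(a)] $A(n,k)$ is greater than, equal to, or less than $\sqrt{12}\,n$ according as $k$ is less than, equal to, or greater than $2B(n)$.
\item[(b)] If $8\le k\le2B(n)$, then
\[
0\le A(n,k)-\sqrt{12}\,n-\lambda(2B(n)-k)\le12\lambda<2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Cutting a small triangle off at a convex vertex adds a side and reduces the area. The polygon of Theorem \ref{spiral} has $2B(n)$ sides and area $\sqrt{12}\,n$. Together with Theorem \ref{main}, this proves (a).

For (b) we need only the upper bound. The range is empty for $n=1$, and for $n=2$ the hexagon of Theorem \ref{convex} suffices.

For $n\ge3$ take the spiral packing. The equilateral triangles of side $2$ spanned by its centres form a polygon $T$. By Theorem \ref{spiral} and Euler's formula, $T$ has $b=B(n)-3$ boundary edges and $2n-b-2$ triangles. It has at most one reflex vertex, of angle $4\pi/3$, at the end of the unfinished row.

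Move the sides of $T$ outwards by $1$, and cut off every corner of angle $\pi/3$ symmetrically by a tangent to its disk. All exterior angles are now $\pm\pi/3$. We obtain a hexagon or an octagon which contains the disks and has area
\[
\sqrt3\,(2n-b-2)+2b+2\sqrt3=\sqrt{12}\,n+\lambda(2B(n)-6).
\]

Now go along the sides of $T$ in turn, skipping the two boundary edges at the reflex vertex if there is one. At each boundary edge $xy$, consider the $2\times1$ rectangle on its outer side. Remove the triangular notch of this rectangle which lies outside the hexagonal cells of $x$ and $y$. Whenever two notches are consecutive on one side, add the protruding tip of the hexagonal cell between them.

The first notch on a side adds three vertices and saves the area $4/\sqrt3-2>2\lambda$. Each further notch, together with its tip, adds two vertices and saves exactly $2\lambda$. Since $T$ has at most eight sides, at every stage we have a $k'$-gon of area at most
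\[
\sqrt{12}\,n+\lambda(2B(n)-k')+10\lambda .
\]
The number $k'$ starts at $6$ or $8$, grows in steps of at most $3$, and ends at $2B(n)-1$ or more. So at some stage $k-2\le k'\le k$. Cutting off $k-k'$ small corners finishes the proof.
\end{proof}

\noindent{\em Remarks}: Wegner's inequality is not attained for certain exceptional $n$ \cite{BR}, whereas Theorem \ref{sharp} has no exceptions. If $n$ is not exceptional, Theorem \ref{main} is attained at both ends of the range $6\le k\le2B(n)$. It is then the best lower bound on this range which is linear in $k$.

\section{Final discussions}
Theorem \ref{sharp} leaves open a bounded additive term in $A(n,k)$ for $8\le k<2B(n)$. Our construction loses a little wherever a straight piece of the boundary turns into a zigzag. We do not know the exact cost of these transitions.

For $k>2B(n)$ the inequality of Theorem \ref{main} remains valid, but we do not claim that it is close to the truth. It eventually falls below the trivial bound $\pi n$. When there are many sides per disk, a row of regular $m$-gons glued along sides is a natural candidate.

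\begin{conjecture}
For all sufficiently large even $m$ and all $n$,
\[
A\bigl(n,(m-2)n+2\bigr)=nm\tan\frac\pi m .
\]
\end{conjecture}

Finally, our proof uses the fact that every chord divides the container. Does Theorem \ref{main} remain true for polygonal regions with holes, if $k$ counts the sides of all boundary components?

\begin{thebibliography}{99}
\bibitem{BR} K. J. B\"or\"oczky and I. Z. Ruzsa, Note on an inequality of Wegner, \emph{Discrete Comput. Geom.} 37 (2007), 245--249.
\bibitem{DD} G. Del Nin and L. De Luca, A crystallization result in two dimensions for a soft disc affine potential, arXiv:2305.06449.
\bibitem{EN} O.-E. Erdenebaatar and U. Ninjbat, The smallest convex $k$-gon containing $n$ congruent disks, \emph{Elem. Math.} 77 (2022), 122--137; arXiv:2102.02568.
\bibitem{FT} L. Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, Springer, Berlin, 1953.
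\bibitem{Gr} H. Groemer, \"Uber die Einlagerung von Kreisen in einen konvexen Bereich, \emph{Math. Z.} 73 (1960), 285--294.
\bibitem{HH} F. Harary and H. Harborth, Extremal animals, \emph{J. Combin. Inform. System Sci.} 1 (1976), 1--8.
\bibitem{Ha} H. Harborth, L\"osung zu Problem 664A, \emph{Elem. Math.} 29 (1974), 14--15.
\bibitem{Ol} N. Oler, An inequality in the geometry of numbers, \emph{Acta Math.} 105 (1961), 19--48.
\bibitem{Ra} C. Radin, The ground state for soft disks, \emph{J. Statist. Phys.} 26 (1981), 365--373.
\bibitem{We} G. Wegner, \"Uber endliche Kreispackungen in der Ebene, \emph{Studia Sci. Math. Hungar.} 21 (1986), 1--28.
\end{thebibliography}
\end{document}
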